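# A Runge Phenomenon in Kernel Estimation for Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoregressions with Gaussian innovations have an unbounded state space. Uniform error bounds for their kernel ridge estimators contain a deterministic bias term, and we ask when this term tends to zero. For the Gaussian kernel and sub-Gaussian noise, the bias is unbounded unless the regression function extends to an entire function. For every other bounded regression function, the estimator is consistent in mean square, yet its supremum grows polynomially along a subsequence. Under isotropic Gaussian noise we find the exact rate of divergence in every $L^q$, $q>2$, and on balls that lie well inside the range of the data. These rates depend neither on the regression function nor on the dimension. For scalar first-order models we determine the exponent of the uniform bias for every bounded regression function.

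## 1 Introduction

A fitted time series model is often iterated, simulated, or evaluated at unusual states. These uses call for more than a small mean squared error, which is why uniform error bounds are sought. Kernel ridge regression (KRR) with the Gaussian kernel looks well suited to the task. Its reproducing kernel Hilbert space (RKHS) is uniformly dense in the continuous functions that vanish at infinity, so one might expect uniform consistency at least for smooth, compactly supported dynamics. We show that it fails for every nonzero function of this kind.

*Nonlinear vector autoregression:* Consider the $\mathbb R^d$-valued model of order $p$,
$$X_t=G(Y_{t-1})+\varepsilon_t,\qquad Y_t=(X_t',\dots,X_{t-p+1}')'\in\mathbb R^n,\quad n=dp,\tag{1.1}$$
with $G$ bounded, and let $g$ be a coordinate of $G$. Düker and Waterbury (2025, Theorems 3.1 and 3.4) study the KRR estimator $\widehat g_T$ with penalty $\lambda$, and take particular care to include the Gaussian kernel with Gaussian noise. Their bound on $\|\widehat g_T-g\|_\infty$ over all of $\mathbb R^n$ has two parts. One is of order $\lambda^{-1}T^{-1/2}$, up to logarithms. The other is the bias $\|g_\lambda-g\|_\infty$ of the population solution $g_\lambda$. They estimate the bias for bounded noise, under a source condition that places $g$ in the RKHS.

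We ask what the bias does otherwise. It grows like a power of $1/\lambda$ unless $g$ is entire, and the estimator inherits this growth. No amount of differentiability prevents it, and neither does real analyticity. As in Runge's example for polynomial interpolation, accuracy near the center comes with large oscillations farther out.

The difficulty is to prove lower bounds for each individual $g$, when the stationary law depends on $g$ and the eigenfunctions of the kernel are unknown. Our approach is variational. If the estimator were smaller than claimed, complex analysis would produce a function that fits as well and has a much smaller RKHS norm.

*Literature review:* Upper bounds under source conditions are given by Smale and Zhou (2005). Fischer and Steinwart (2020) reach some targets outside the RKHS through embedding assumptions. On a cube, Gaussian KRR converges uniformly for finitely smooth targets, with a fixed bandwidth (Dommel and Lakshmanan, 2025) or a shrinking one (Hou and Li, 2026). Maran and Szepesvári (2026) obtain logarithmic bounds on the sup-norm amplification of the ridge smoother for Fourier-diagonal kernels with monotone spectrum. Wenzel (2026) proves inverse theorems for finitely smooth kernels on bounded domains. Karvonen and Oates (2026) describe other defects of the Gaussian kernel, concerning variances and conditioning.

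The closest precedents are in approximation theory. Platte and Driscoll (2005) analyze a Runge phenomenon for Gaussian interpolation on an interval. Pollard (1948) shows that Hermite polynomial series can fail to converge in $L^q$ for $q\ne2$. For exactly Gaussian covariates the eigenfunctions of the kernel are weighted Hermite polynomials, and Barzilai and Shamir (2024, Appendix F) note that their higher moments are unbounded. These facts suggest that some targets are troublesome. Our results apply to every non-entire target and give exact exponents.

*Outline of the paper:* Section 2 introduces the estimator and the assumptions. Section 3 states and discusses the results. Section 4 collects standard tools. The theorems are proved in Section 5, using the estimates for Gaussian kernels in Section 6.

*Notation:* Points of $\mathbb C^n$ are written $z=x+iy$. We use $|\cdot|$ for the Euclidean norm and $z\cdot w=\sum z_jw_j$. For a multi-index, $|k|=\sum k_j$. The stationary law of $Y_t$ is $\mu$, and $\|\cdot\|_q$ is the norm of $L^q(\mu)$. A function on $\mathbb R^n$ is called *entire* if it agrees almost everywhere with a holomorphic function on $\mathbb C^n$. Throughout, $\ell=\log(1/\lambda)$. Positive constants $c,C$ may change from line to line and do not depend on $\lambda$ or $T$.

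## 2 Preliminaries

### 2.1 Kernel ridge regression

We observe $(Y_{t-1},X_t)$, $t=1,\dots,T$, from the stationary version of (1.1). The estimator treats the coordinates separately, so we take $g=G_1$. For a kernel $K$ with RKHS $\mathbb H$, set
$$\widehat g_{T,\lambda}=\arg\min_{f\in\mathbb H}\Big\{\frac1T\sum_{t=1}^T(X_{1,t}-f(Y_{t-1}))^2+\lambda\|f\|_{\mathbb H}^2\Big\}.$$
With $Lf=\int K(\cdot,x)f(x)\,\mu(dx)$, its population version is
$$g_\lambda=\arg\min_{f\in\mathbb H}\{\|g-f\|_2^2+\lambda\|f\|_{\mathbb H}^2\}=L(L+\lambda)^{-1}g.\tag{2.1}$$
Write $\|f\|_{(\lambda)}^2=\|f\|_2^2+\lambda\|f\|_{\mathbb H}^2$. The spectral theorem and the normal equation give
$$\|g_\lambda\|_{(\lambda)}\le\|g\|_2,\qquad \|g-g_\lambda\|_2\le\|g\|_2,\qquad \lambda\langle g_\lambda,h\rangle_{\mathbb H}=\int(g-g_\lambda)h\,d\mu\quad(h\in\mathbb H).\tag{2.2}$$
The *source exponent* of $g$ is
$$r(g)=\sup\{r\ge0:\ g=L^rw\text{ for some }w\in L^2(\mu)\}.$$

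### 2.2 Assumptions

**Assumption G** (Bounded dynamics). The map $G$ is measurable and bounded.

**Assumption K** (Gaussian kernel). $K(x,x')=\exp(-|x-x'|^2/\tau^2)$ for a fixed $\tau>0$.

**Assumption N.1** (Sub-Gaussian noise). The $\varepsilon_t$ are i.i.d., centered, and independent of the past. Their density is bounded away from zero on compact subsets of $\mathbb R^d$. There is $\sigma>0$ such that $\mathbb Ee^{b|\varepsilon_t|^2}<\infty$ for all $b<1/(2\sigma^2)$.

**Assumption N.2** (Gaussian noise). Assumption N.1 holds with $\varepsilon_t\sim\mathcal N(0,\sigma^2I_d)$.

Assumptions G, K and N.1 are in force throughout. Our exponents are expressed through the number $u>0$ defined by
$$\cosh u=1+\frac{\tau^2}{4\sigma^2}.$$

## 3 Divergence results for kernel estimators

### 3.1 Main results

Fix $\alpha\in(0,1)$. Unless stated otherwise, $\lambda_T=T^{-\alpha}$ and $\widehat g_T=\widehat g_{T,\lambda_T}$. This includes the range $\alpha<1/2$, in which the stochastic term of Düker and Waterbury tends to zero.

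**Theorem 3.1.** *The error $\|\widehat g_T-g\|_2$ tends to zero in probability. If $g$ is not entire, there is an infinite set $\mathcal T\subseteq\mathbb N$ such that, for every $\theta<\theta_*$,*
$$\mathbb P\big(\|\widehat g_T-g\|_\infty\ge\lambda_T^{-\theta}\big)\to1\qquad(T\to\infty,\ T\in\mathcal T).$$
*Here $\theta_*=\frac12$ if $n=1$, and $\theta_*=\frac12-\frac{\tanh(u/2)}{u}>0$ if $n\ge2$.*

For Gaussian noise, the size of the error can be found exactly at each distance from the origin. For $v>0$ and $2<q\le\infty$, define
$$\Theta(v)=\frac12\min_{0\le s\le u}\Big\{\frac su+v\Big(1-\frac{\tanh(s/2)}{\tanh(u/2)}\Big)\Big\},\qquad \theta_q=\frac1u\operatorname{artanh}\Big(\Big(1-\frac2q\Big)\tanh\frac u2\Big).$$
Both are positive, and $\theta_\infty=1/2$.

**Theorem 3.2.** *Suppose Assumption N.2 holds and $g$ is not entire. Along the set $\mathcal T$, for every $v>0$ and $2<q\le\infty$,*
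$$\sup_{|x|^2\le2\sigma^2v\log(1/\lambda_T)}|\widehat g_T(x)-g(x)|=\lambda_T^{-\Theta(v)+o_{\mathbb P}(1)},\qquad \|\widehat g_T-g\|_q=\lambda_T^{-\theta_q+o_{\mathbb P}(1)}.\tag{3.1}$$

The set $\mathcal T$ allows for long gaps in the eigenfunction expansion of $g$. For a large class of dynamics it is not needed, and the penalty may depend on the data.

**Theorem 3.3.** *Suppose Assumption N.2 holds. Suppose $g$ is constant on a half-space whose normal involves only the most recent lag, but is not almost everywhere constant. Then (3.1) holds along all of $\mathbb N$, for every possibly random $\lambda_T\in[T^{-\alpha},1)$ that tends to zero in probability.*

Theorems 3.1–3.3 also hold with $g_{\lambda_T}$ in place of $\widehat g_T$. The last theorem covers all bounded functions, entire or not.

**Theorem 3.4.** *Let $d=p=1$ and $\|g\|_2>0$. Then*
$$\limsup_{\lambda\downarrow0}\frac{\log\|g_\lambda-g\|_\infty}{\log(1/\lambda)}=\frac12-\min\Big\{r(g),\frac32\Big\}.\tag{3.2}$$

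The upper bound in (3.2) is the usual consequence of $\|\cdot\|_\infty\le\|\cdot\|_{\mathbb H}$. The theorem says that this step loses nothing in the exponent, for any $g$. In particular, a bounded bias requires $r(g)\ge1/2$, while $g\in\mathbb H$ suffices for a vanishing one.

*Constants:* The exponents in (3.1) depend on the model only through $\tau/\sigma$. If the noise is lighter than every Gaussian, then $\sigma$ can be taken arbitrarily small, and Theorem 3.1 holds with $\theta_*=1/2$ in every dimension.

*Rate of divergence:* We have $\Theta(v)=v/2$ for $v\le2\tanh(u/2)/u$, and $\Theta(v)=1/2$ for $v\ge\sinh(u)/u$. If $v<1/\alpha$, every unit cube in the ball in (3.1) receives at least $T^{1-\alpha v-o(1)}$ observations on average. The estimator therefore diverges in regions where data are plentiful.

*Connection to Hermite series:* As $\tau\to\infty$, $u\theta_q\to\frac12\log(q-1)$. This matches the growth rate $(q-1)^{k/2}$ of the $L^q$ norm of the normalized Hermite polynomial of degree $k$ (Larsson-Cohn, 2002), with $k=\ell/u$.

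*Scope:* We do not treat shrinking bandwidths or penalties of order $1/T$ and below, and we do not claim that $\theta_*$ is optimal for $n\ge2$. Clipping the estimator at a known bound for $g$ restores consistency in $L^q$ for $q<\infty$.

### 3.2 Examples

#### 3.2.1 Threshold and localized dynamics

Theorem 3.3 applies to every nonzero $g$ with compact support, however smooth. For $d=p=1$ it also applies to every nonconstant, bounded, piecewise linear function with finitely many pieces, such as a linear autoregression with saturation.

#### 3.2.2 Analytic dynamics

The function $g(x)=\tanh x$ is real analytic but not entire, so Theorems 3.1 and 3.2 apply. Entire functions can fail too, as the following case of the exponential autoregression of Haggan and Ozaki (1981) shows.

**Corollary 3.5.** *Suppose Assumption N.2 holds, $d=p=1$, and $g(x)=\beta xe^{-\gamma x^2}$ with $\beta\ne0$ and $\gamma>0$. If $\gamma\tau^2<2$, then $\|g_\lambda-g\|_\infty\to0$. If $\gamma\tau^2>2$, the upper limit in (3.2) equals $\theta_q$ with $q=\gamma\tau^2$.*

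#### 3.2.3 Stochastic regression model

The proofs also apply to i.i.d. regression with independent, centered errors of finite variance. Assumptions N.1 and N.2 are then imposed on the law of the covariates.

## 4 Auxiliary results

Multiplying the process by $\sqrt2/\tau$ changes none of $\lambda$, $u$, $r(g)$ or the exponents. From now on we take $\tau^2=2$ and put
$$a=\frac1{4\sigma^2}=\frac{\cosh u-1}2,\qquad \kappa=\Big(\frac{2\sinh u}u\Big)^{1/2}.$$

### 4.1 Reproducing kernel Hilbert spaces

Let $\psi_k$, $k\in\mathbb N_0^n$, be the orthonormal Hermite functions on $\mathbb R^n$. They satisfy $|\psi_k|\le1$ by Cramér's inequality. The functions $\phi_k(z)=e^{az\cdot z}\psi_k(\sqrt{\sinh u}\,z)$ form an orthogonal basis of $L^2(e^{-2a|x|^2}dx)$, and all have the same norm. For $F=\sum F_k\phi_k$, define
$$N_s(F)^2=\sum_ke^{s|k|}|F_k|^2,\qquad0\le s\le u.$$
Thus $N_0(F)^2=C\int|F|^2e^{-2a|x|^2}dx$. For $0<s\le u$, set
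$$A_s=2a-\sinh u\,\tanh(s/2),\qquad B_s=\sinh u\,\coth(s/2)-2a.$$
Both decrease strictly in $s$, with $A_u=0$ and $B_u=2$. Elementary identities give
$$A_s=2a\Big(1-\frac{\tanh(s/2)}{\tanh(u/2)}\Big),\qquad 1-\frac2{B_s}=\frac{\tanh((u-s)/2)}{\tanh(u/2)},\qquad \lim_{s\downarrow0}sB_s=u\kappa^2.\tag{4.1}$$

The next lemma is known; see van Eijndhoven and Meyers (1990) and, for $s=u$, Steinwart, Hush and Scovel (2006).

**Lemma 4.1.** *Let $0<s\le u$. The space $\{N_s<\infty\}$ consists of the entire functions for which the integral below is finite, and*
$$N_s(F)^2=C_s\int_{\mathbb C^n}|F(z)|^2e^{-A_s|x|^2-B_s|y|^2}dx\,dy,\tag{4.2}$$
$$|F(z)|^2\le Cs^{-n/2}N_s(F)^2e^{A_s|x|^2+B_s|y|^2}.\tag{4.3}$$
*For $s=u$, the members that are real on $\mathbb R^n$ form $\mathbb H$, and $N_u$ is a constant multiple of $\|\cdot\|_{\mathbb H}$. Every $f\in\mathbb H$ satisfies*
$$|f(z)|\le\|f\|_{\mathbb H}\,e^{|y|^2}.\tag{4.4}$$

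*Proof:* By Mehler's formula, the reproducing kernel of the space is
$$\sum_ke^{-s|k|}\phi_k(z)\overline{\phi_k(w)}=\big(\pi(1-e^{-2s})\big)^{-n/2}e^{\beta z\cdot z}\,e^{\gamma z\cdot\bar w}\,e^{\beta\bar w\cdot\bar w},$$
where $\gamma=\sinh u/\sinh s$ and $\beta=a-\frac\gamma2\cosh s$. The middle exponential is the reproducing kernel of the Fock space with weight $(\gamma/\pi)^ne^{-\gamma|z|^2}$. On the diagonal the total exponent is $A_s|x|^2+B_s|y|^2$. This gives (4.2) and (4.3). For $s=u$ we have $\gamma=1$ and $\beta=-1/2$, so the kernel is a multiple of $K$. ∎

Suppose that $\|f\|_{\mathbb H}\le e^{\ell/2}$ and $\|f\|_\infty\le e^{\theta\ell}$ with $\theta<1/2$. Put $y_0=((\frac12-\theta)\ell)^{1/2}$. Then
$$\log|f(z)|\le\theta\ell+2y_0|y|+(|y|-y_0)_+^2.\tag{4.5}$$
For $|y|\ge y_0$ this is (4.4). For $0<|y|<y_0$, apply the three-lines theorem to $\zeta\mapsto f(x+\zeta y/|y|)$ on $0\le\operatorname{Im}\zeta\le y_0$.

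### 4.2 Geometric ergodicity

**Lemma 4.2.** *The chain $\{Y_t\}$ has a unique stationary law $\mu$, with the following properties.*

*(a) Its density is bounded away from zero on compact sets, and $\int e^{b|x|^2}d\mu<\infty$ for $b<2a$.*

*(b) Under Assumption N.2, its density is $\exp(-2a|x|^2+O(1+|x|))$.*

*(c) For every square-integrable map $Z$ from $\mathbb R^n$ to a separable Hilbert space,*
$$\mathbb E\Big\|\frac1T\sum_{t=1}^TZ(Y_{t-1})-\int Z\,d\mu\Big\|^2\le\frac CT\int\|Z\|^2d\mu.$$

*Proof:* Let $\varrho$ be the noise density. Given $Y_0$, the density of $Y_p$ at $(x_1,\dots,x_p)$ is $\prod_j\varrho(x_j-m_j)$, where each $m_j$ is a value of $G$. It is bounded below on compact sets, uniformly in $Y_0$. Doeblin's condition therefore holds, and the chain is uniformly ergodic (Meyn and Tweedie, 2009, Theorem 16.0.2).

Averaging over $Y_0\sim\mu$ gives the density bounds in (a) and (b). The moment bound follows from $|Y_p|\le C+|(\varepsilon_p,\dots,\varepsilon_1)|$.

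For the transition operator $P$, the operator $P^j-\mu$ has norm at most $Ce^{-cj}$ on $L^\infty(\mu)$ and at most $2$ on $L^1(\mu)$. By the Riesz–Thorin theorem its $L^2(\mu)$ norm decays geometrically. Summing covariances in each coordinate of $Z$ proves (c). ∎

### 4.3 Abstract estimates

The operator $L$ is positive and compact, with norm at most one. It is injective because the Fourier transform of a Gaussian has no zeros. Since $\mu$ has full support, $L^{1/2}$ is an isometry from $L^2(\mu)$ onto $\mathbb H$. If $g=L^rw$, the inequality $\xi^b/(\xi+\lambda)\le\lambda^{b-1}$, valid for $\xi>0$ and $b\in[0,1]$, gives
$$\begin{aligned}\|g-g_\lambda\|_2&\le\lambda^r\|w\|_2&&(0\le r\le1),\\ \|g_\lambda\|_{\mathbb H}&\le\lambda^{r-1/2}\|w\|_2&&(0\le r\le\tfrac12),\\ \|g-g_\lambda\|_{\mathbb H}&\le\lambda^{r-1/2}\|w\|_2&&(\tfrac12\le r\le\tfrac32).\end{aligned}\tag{4.6}$$
Let $\Pi_\lambda$ be the spectral projection of $L$ for $(\lambda,2\lambda]$. The isometry and a sum over dyadic values of $\lambda$ give, respectively,
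$$\|\Pi_\lambda h\|_2\le\sqrt{2\lambda}\,\|h\|_{\mathbb H},\qquad\text{and}\qquad\|\Pi_\lambda g\|_2=O(\lambda^r)\ \Longrightarrow\ r(g)\ge r.\tag{4.7}$$

**Definition 4.3.**

- A sequence $\lambda_j\to0$ is *critical* if $\|g_{\lambda_j}\|_{\mathbb H}=\lambda_j^{-1/2+o(1)}$. By (2.2), this is the fastest possible growth.
- A sequence $(\lambda_j,f_j)$ is *admissible* if $\{\lambda_j\}$ is critical and $\|f_j-g_{\lambda_j}\|_{(\lambda_j)}\le\lambda_j^c$ for some $c>0$. We usually omit the index $j$.
- A function $F$ is *$\delta$-compressible* at $\lambda$ if some $h\in\mathbb H$ satisfies $\|F-h\|_2\le\lambda^\delta$ and $\|h\|_{\mathbb H}\le\lambda^{-1/2+\delta}$.

Admissible sequences satisfy $\|f\|_{(\lambda)}\le C$. By (4.7), a $\delta$-compressible function satisfies $\|\Pi_\lambda F\|_2\le3\lambda^\delta$.

**Lemma 4.4.** *Let $(\lambda,f)$ be admissible and $\delta>0$. Only finitely many terms of the sequence admit a $\delta$-compressible $F$ with $\|g-F\|_2\le\|g-f\|_2+\lambda^\delta$.*

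*Proof:* Given such an $F$, the associated $h$ satisfies $\|g-h\|_2\le\|g-g_\lambda\|_2+\lambda^c+2\lambda^\delta$. Minimality in (2.1) yields
$$\lambda\|g_\lambda\|_{\mathbb H}^2\le\|g-h\|_2^2-\|g-g_\lambda\|_2^2+\lambda\|h\|_{\mathbb H}^2\le C\lambda^{\min(c,\delta)}.$$
A critical sequence satisfies this only finitely often. ∎

The next lemma is a form of the observation of Smale and Zhou (2003) that polynomial approximation rates in a Gaussian RKHS force smoothness.

**Lemma 4.5.** *If $g$ is not entire, then $\{T^{-\alpha}\}$ has a critical subsequence.*

*Proof:* Suppose not. Then $\|g_\lambda\|_{\mathbb H}\le C\lambda^{-1/2+\delta}$ along $\lambda=T^{-\alpha}$, for some $\delta>0$. Since $\|g_\lambda\|_{\mathbb H}$ is monotone in $\lambda$, this extends to all small $\lambda$. By (4.7), $\|\Pi_\lambda g\|_2\le2\|\Pi_\lambda g_\lambda\|_2\le C\lambda^\delta$, so $r(g)>0$. Hence $\|g-g_\lambda\|_2\le C\lambda^r$ for some $r>0$.

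Fix a cube $Q$ and $\eta\in(0,1)$. Cauchy's estimate and (4.4) bound the homogeneous Taylor term of degree $j$ of $g_\lambda$ by $\eta^j\|g_\lambda\|_{\mathbb H}e^{|x|^2/\eta^2}$. Take $\lambda=\eta^k$ and keep the terms of degree less than $k$. By Lemma 4.2(a), the resulting polynomial approximates $g$ in $L^2(Q,dx)$ within $C_\eta(\eta^{rk}+\eta^{k/2})$.

As $\eta$ is arbitrary, the Legendre coefficients of $g$ on $Q$ decay faster than every geometric sequence in the total degree. On each compact subset of $\mathbb C^n$, the orthonormal Legendre polynomials grow at most geometrically in the degree. The Legendre series thus converges to an entire function. The functions obtained from nested cubes coincide, so $g$ is entire. ∎

## 5 Proofs of main results

### 5.1 Proofs of results in Section 3

**Proof of Theorems 3.1–3.3.** Since $L$ is injective, $g_\lambda\to g$ in $L^2(\mu)$. Together with Lemma 5.1 below, this gives consistency in mean square.

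Let $\mathcal T$ index the critical subsequence from Lemma 4.5. On the event $E_T$ of Lemma 5.1,
$$\|\widehat g_T-g_{\lambda_T}\|_{(\lambda_T)}\le T^{-c}\le\lambda_T^c.$$
Suppose one of the divergence claims of Theorem 3.1 or 3.2 fails. Since $\mathbb P(E_T)\to1$, for infinitely many $T\in\mathcal T$ we can select an outcome in $E_T$ that violates the claimed exponent by a fixed margin. The selected estimators form an admissible sequence. As $g$ is bounded and the exponents are positive, this contradicts Lemma 6.3, 6.6 or 6.7.

For Theorem 3.3, Lemma 6.8 shows that every sequence tending to zero is critical. Choose numbers $\eta_T\to0$ with $\mathbb P(\lambda_T\le\eta_T)\to1$, and repeat the argument on $E_T\cap\{\lambda_T\le\eta_T\}$. The statements about $g_{\lambda_T}$ follow by taking $f=g_\lambda$. ∎

**Proof of Theorem 3.4.** Write $r_*=r(g)$. The upper bound follows from (4.4), (4.6) and the boundedness of $g$. If $r_*\ge3/2$, the lower bound follows from
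$$\|g-g_\lambda\|_\infty\ge\|g-g_\lambda\|_2\ge\frac{\lambda}{1+\lambda}\|g\|_2.$$

Let $r_*<3/2$, and suppose the lower bound fails. Then for some $\epsilon\in(0,1/2)$ we have $\|g-g_\lambda\|_\infty\le\lambda^{r_*-1/2+2\epsilon}$ for all small $\lambda$. Let $\delta$ be given by Lemma 6.2 for $\theta=1/2-\epsilon$. Choose $r\in[0,r_*]$ with $r>r_*-\delta$ and $g=L^rw$. Set
$$f=c\lambda^{-r}(g_\lambda-2g_{2\lambda}+g_{3\lambda})=c\,\Phi(L/\lambda)w,\qquad\Phi(\xi)=\frac{2\xi^{1+r}}{(\xi+1)(\xi+2)(\xi+3)}.$$
The coefficients $1,-2,1$ sum to zero, so $\|f\|_\infty\le\lambda^{-\theta}$ for small $\lambda$. The functions $\Phi(\xi)$, $\Phi(\xi)/\sqrt\xi$ and $\Phi(\xi)/\xi$ are bounded on $(0,\infty)$. Hence the other hypotheses of Lemma 6.2 hold for a small fixed $c$.

That lemma gives $\|\Pi_\lambda f\|_2\le3\lambda^\delta$. Since $\Phi$ is bounded below on $[1,2]$, we obtain $\|\Pi_\lambda g\|_2\le C\lambda^{r+\delta}$. By (4.7), $r_*\ge r+\delta$, a contradiction. ∎

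**Proof of Corollary 3.5.** With $\tau^2=2$ we have $q=2\gamma$. By (4.2), $N_s(g)<\infty$ if and only if $B_s>q$. For $q<2$ this gives $g\in\mathbb H$, and then $g_\lambda\to g$ in $\mathbb H$.

For $q>2$, define $s_*\in(0,u)$ by $B_{s_*}=q$. By (4.1), $\theta_q=\frac12-\frac{s_*}{2u}$. It therefore suffices to show that $r(g)=s_*/(2u)$.

If $0<r<s/(2u)$ and $s<s_*$, Lemma 6.1 applies to $F=\lambda^{-r}g$. Hence $\|\Pi_\lambda g\|_2=O(\lambda^r)$, and $r(g)\ge s_*/(2u)$.

Conversely, suppose $g=L^rw$ with $s_*/(2u)<r<1/2$. By (4.6) and Lemma 6.4,
$$N_{s_*}(g_{e^{-j-1}}-g_{e^{-j}})\le\exp\big((s_*/(2u)-r)j+o(j)\big).$$
Summing over $j$ gives $N_{s_*}(g)<\infty$, which contradicts $B_{s_*}=q$. ∎

### 5.2 An auxiliary concentration result and its proof

The following estimate uses the standard operator argument of Caponnetto and De Vito (2007).

**Lemma 5.1.** *Let $0<c<(1-\alpha)/2$. There are events $E_T$ with $\mathbb P(E_T)\to1$ on which $\|\widehat g_{T,\lambda}-g_\lambda\|_{(\lambda)}\le T^{-c}$ for all $\lambda\in[T^{-\alpha},1]$.*

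*Proof:* Put $\lambda_0=T^{-\alpha}$ and $K_x=K(x,\cdot)$. Let $\Sigma=\int K_x\otimes K_x\,d\mu$, an operator on $\mathbb H$, and let $\Sigma_T$ be its empirical version.

The orthonormal basis $e_k=Ce^{-u|k|/2}\phi_k$ of $\mathbb H$ satisfies $|e_k|\le1$. Hence $e_k(x)^2\le Ce^{-u|k|/2+a|x|^2}$ and $\|e_k\|_2^2\le Ce^{-u|k|/2}$. For $W_x=(\Sigma+\lambda_0)^{-1/2}K_x$ we obtain
$$\|W_x\|_{\mathbb H}^2\le\lambda_0^{-1},\qquad\int\|W_x\|_{\mathbb H}^2d\mu\le\sum_k\min\{1,\|e_k\|_2^2/\lambda_0\}=O(\log^nT).$$
Apply Lemma 4.2(c) to $W_x\otimes W_x$ in the Hilbert–Schmidt norm. The mean squared deviation is $O(T^{\alpha-1}\log^nT)$. So, with probability tending to one, $\Sigma+\lambda\le2(\Sigma_T+\lambda)$ for $\lambda=\lambda_0$, and hence for all $\lambda\ge\lambda_0$.

The normal equations give $\widehat g_{T,\lambda}-g_\lambda=(\Sigma_T+\lambda)^{-1}S(\lambda)$, where
$$S(\lambda)=\frac1T\sum_{t=1}^T\big(X_{1,t}-g_\lambda(Y_{t-1})\big)K_{Y_{t-1}}-\int(g-g_\lambda)(x)K_x\,\mu(dx).$$
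On the event above, $\|\widehat g_{T,\lambda}-g_\lambda\|_{(\lambda)}^2\le2\|S(\lambda)\|_{\mathbb H}^2/\lambda_0$.

The terms $\varepsilon_{1,t}K_{Y_{t-1}}$ are martingale differences. With Lemma 4.2(c), this gives $\mathbb E\|S(1)\|_{\mathbb H}\le CT^{-1/2}$. Since $\|\partial_\lambda g_\lambda\|_2\le\|g\|_2/\lambda$, the same lemma gives $\mathbb E\|\partial_\lambda S(\lambda)\|_{\mathbb H}\le CT^{-1/2}/\lambda$. Integrating in $\lambda$,
$$\mathbb E\sup_{\lambda_0\le\lambda\le1}\|S(\lambda)\|_{\mathbb H}=O(T^{-1/2}\log T).$$
Markov's inequality completes the proof. ∎

## 6 Results for Gaussian kernels and their proofs

We first give two criteria for compressibility.

**Lemma 6.1.** *Let $s\in(0,u]$ and $\epsilon>0$. There is $\delta>0$ such that, for small $\lambda$, every real function $F$ with $N_s(F)^2\le e^{(s/u-\epsilon)\ell}$ and $\|F\|_\infty\le e^\ell$ is $\delta$-compressible.*

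*Proof:* Let $h=\sum_{|k|\le\ell/u}F_k\phi_k$. Then
$$N_u(h)^2\le e^{(u-s)\ell/u}N_s(F)^2\le e^{(1-\epsilon)\ell}.$$
By the Cauchy–Schwarz inequality, $\sum_{|k|>\ell/u}|F_k|\le C\ell^{n/2}e^{-\epsilon\ell/2}$. Since $|\phi_k(x)|\le e^{a|x|^2}$, for large $\ell$ and any $\eta\in(0,1)$,
$$|F(x)-h(x)|\le\min\{e^{a|x|^2-\epsilon\ell/3},\,2e^\ell\}\le2e^{(1-\eta)a|x|^2}e^{-((1-\eta)\epsilon/3-\eta)\ell}.$$
Choose $\eta$ small and use Lemma 4.2(a). ∎

**Lemma 6.2.** *Let $n=1$ and $0\le\theta<1/2$. There is $\delta>0$ such that, for small $\lambda$, every $f=\lambda^{-1}Lw$ with $\|w\|_2\le1$, $\|f\|_{(\lambda)}\le1$ and $\|f\|_\infty\le\lambda^{-\theta}$ is $\delta$-compressible.*

*Proof:* The norm $\|f\|_2$ is computed on the real axis, while the large contributions to (4.2) come from points away from it. We multiply $f$ by a polynomial that separates the two regions.

*Step 1: bounds on $f$.* By the Cauchy–Schwarz inequality and Lemma 4.2(a), there is $b>0$, depending only on $\mu$, such that
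$$|f(z)|e^{-y^2}\le e^{\ell-y^2/2}\Big(\int e^{-(x-x')^2}\mu(dx')\Big)^{1/2}\le Ce^{\ell-b|z|^2}.\tag{6.1}$$
Fix $R>1$ with $bR^2\ge8$, and put $\epsilon=(\frac12-\theta)/3$. By (4.5),
$$|f(z)|\le e^{(1/2-\epsilon)\ell}\qquad\text{for }|y|\le\epsilon\sqrt\ell.\tag{6.2}$$

*Step 2: the multiplier.* Let $\mathcal C=\{|z|\le R,\ |y|\ge\epsilon\}$. The compact set $\mathcal C\cup[-R,R]$ has connected complement. By Runge's approximation theorem, some polynomial $Q$ satisfies $|Q|\le1/8$ on $\mathcal C$ and $|Q-1|\le1/8$ on $[-R,R]$. Averaging with $\overline{Q(\bar z)}$ makes its coefficients real.

We sharpen this separation with the usual majority polynomial
$$M_J(\zeta)=\sum_{j=J+1}^{2J+1}\binom{2J+1}j\zeta^j(1-\zeta)^{2J+1-j}.$$
It satisfies $1-M_J(\zeta)=M_J(1-\zeta)$ and $|M_J(\zeta)|\le(1+2|\zeta|)^{2J+1}$. For $|\zeta|\le1/8$ it satisfies $|M_J(\zeta)|\le(9/16)^J$.

Set $m(z)=M_J(Q(z/\sqrt\ell))$ with $J=\lfloor\eta\ell\rfloor$. Since $\log(1+2|Q(z)|)\le C(1+|z|^2)$, we can fix $\eta>0$ so small that, for large $\ell$ and all $z$,
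$$|m(z)|\le e^{\beta(\ell+|z|^2)},\qquad\beta=\min\Big\{\frac b2,\frac\epsilon{2(1+R^2)}\Big\}.$$

*Step 3: estimates for $h=mf$.* Split the plane into three regions.

- On $\sqrt\ell\,\mathcal C$, we have $|h|\le(9/16)^J|f|$.
- On the rest of the disc $|z|\le R\sqrt\ell$, (6.2) gives $|h|\le e^{(1-\epsilon)\ell/2}$.
- Outside the disc, (6.1) gives $(|f|+|h|)e^{-y^2}\le Ce^{2\ell-b|z|^2/2}\le Ce^{-\ell-b|z|^2/8}$.

By (4.2) with $s=u$,
$$\|h\|_{\mathbb H}^2\le C\big((9/16)^{2J}e^\ell+\ell e^{(1-\epsilon)\ell}+1\big).$$
On the real interval $|x|\le R\sqrt\ell$ we have $|1-m|\le(9/16)^J$. Together with the bound outside the disc, this gives $\|f-h\|_2\le(9/16)^J+Ce^{-\ell}$. ∎

**Lemma 6.3.** *Every admissible sequence satisfies $\|f\|_\infty\ge\lambda^{-\theta_*+o(1)}$.*

*Proof:* Suppose $\|f\|_\infty\le\lambda^{-\theta}$ along a subsequence, where $0\le\theta<\theta_*$. We contradict Lemma 4.4.

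If $n=1$, then $\|g_\lambda\|_\infty\le\lambda^{-\theta}+\lambda^{c-1/2}$ and $g_\lambda=\lambda^{-1}L(g-g_\lambda)$. By (2.2), Lemma 6.2 applies to a fixed multiple of $g_\lambda$. We can therefore take $F=g_\lambda$ in Lemma 4.4.

If $n\ge2$, take $s<u$ and $2<B<B_s$. Twice the right side of (4.5), minus $B|y|^2$, is concave in $|y|$ and is maximal at $|y|=2y_0/B$. Apply (4.5) to a fixed multiple of $f$ and use (4.2). This gives
$$N_s(f)^2\le C\exp\big(\ell\,[2\theta+2(1-2\theta)/B]\big).$$
By (4.1), the bracket is smaller than $s/u$ for $B$ close to $B_s$, provided that
$$(1-2\theta)\frac{\tanh((u-s)/2)}{\tanh(u/2)}>\frac{u-s}u.$$
This holds for $s$ close to $u$, because $1-2\theta>2\tanh(u/2)/u$. Lemma 6.1 shows that $f$ is compressible, and we take $F=f$. ∎

For the rest of the section we suppose Assumption N.2. Define
$$U(z)=\frac12\inf_{0<s\le u}\Big\{\frac su+A_s|x|^2+B_s|y|^2\Big\}.\tag{6.3}$$
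This depends only on $|x|$ and $|y|$, and we use the same letter in every dimension. For real $\rho>0$, (4.1) gives $U(\rho)=\Theta(2a\rho^2)$.

**Lemma 6.4.** *Suppose $\|f\|_{(\lambda)}\le C$. As $\ell\to\infty$, uniformly in $s\in(0,u]$ and $z\in\mathbb C^n$,*
$$N_s(f)^2\le e^{s\ell/u+O(\sqrt\ell)},\qquad|f(z)|^2\le e^{s\ell/u+A_s|x|^2+B_s|y|^2+O(\sqrt\ell)}.\tag{6.4}$$
*In particular, $\ell^{-1}\log|f(\sqrt\ell z)|\le U(z)+o(1)$ uniformly on $\mathbb C^n$.*

*Proof:* Split the integral for $N_0(f)^2$ at $|x|^2=\ell/a$. Lemma 4.2(b) bounds the inner part by $e^{O(\sqrt\ell)}$. The outer part is bounded because $f^2\le Ce^\ell$. Hölder's inequality $N_s\le N_0^{1-s/u}N_u^{s/u}$ gives the first claim.

For $s\ge1/\ell$, the second claim follows from (4.3). For smaller $s$, use the bound at $1/\ell$ and the monotonicity of $A_s$ and $B_s$. ∎

Put $\rho_0=(2/(u\sinh u))^{1/2}$ and $\rho_1=\rho_0\cosh(u/2)$. The set
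$$\Omega=\{\rho_0\cosh w:\ 0<\operatorname{Re}w<u/2,\ 0<\operatorname{Im}w<\pi\}\subset\mathbb C$$
is the open upper half of an ellipse with major axis $[-\rho_1,\rho_1]$.

**Lemma 6.5.** *(a) The function $U$ is continuous. On $[0,\infty)$ it is nondecreasing, and it equals $1/2$ on $[\rho_1,\infty)$. For $0<s\le u$, the infimum defining $U(\rho_0\cosh(s/2))$ is attained at $s$.*

*(b) The function $U$ is harmonic on $\Omega$.*

*(c) If $0<\operatorname{Im}\zeta\le1/\kappa$, then $U(\zeta)\le\kappa\operatorname{Im}\zeta+C|\zeta|^2$.*

*Proof:* The function $U$ is Lipschitz in $|x|^2$, uniformly in $y$. In $|y|^2$ it is concave, nondecreasing and upper semicontinuous. It is therefore continuous. The derivative in $s$ of the expression in braces in (6.3) is
$$\frac1u\Big(1-\frac{|x|^2}{\rho_0^2\cosh^2(s/2)}-\frac{|y|^2}{\rho_0^2\sinh^2(s/2)}\Big),$$
which is nondecreasing in $s$. This proves (a).

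At $\zeta=\rho_0\cosh w\in\Omega$, the derivative vanishes for $s=2\operatorname{Re}w$. Substitution gives
$$U(\zeta)=\operatorname{Re}\Big(a\zeta^2+\frac{2w-\sinh2w}{2u}\Big).$$
Since $w$ is a holomorphic function of $\zeta$, this proves (b). For (c), take $s=u\kappa\operatorname{Im}\zeta$ and use $A_s\le2a$ and $B_s\le u\kappa^2/s+\sinh u$. ∎

The next lemma is the central step: the upper bound of Lemma 6.4 is attained. Its first half follows the classical principle that a deficit relative to a harmonic majorant spreads through the whole domain (Walsh, 1946).

**Lemma 6.6.** *For every admissible sequence and every $\rho>0$,*
$$\sup_{|x|\le\rho\sqrt\ell}|f(x)|=e^{U(\rho)\ell+o(\ell)}.$$

*Proof:* Only the lower bound remains, and we may assume $\rho\le\rho_1$. Suppose that, along a subsequence, the supremum is at most $e^{(U(\rho)-2\epsilon)\ell}$.

*Step 1: the deficit reaches the origin.* Choose a nondegenerate compact interval $I\subset(0,\rho)$ on which $U\ge U(\rho)-\epsilon$. Choose $\eta>0$ with $\eta^2+(\max I)^2\le\rho^2$. For a real unit vector $\omega$ and a real $x_0\perp\omega$ with $|x_0|\le\eta$, define
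$$V(\zeta)=\ell^{-1}\log\big|f(\sqrt\ell(x_0+\zeta\omega))\big|-U(\zeta).$$
By Lemma 6.5(b), $V$ is subharmonic on $\Omega$ or identically $-\infty$. Since $A_s\le2a$, Lemma 6.4 gives $V\le a|x_0|^2+o(1)$. By hypothesis, $V\le-\epsilon$ on the boundary interval $I$.

Let $H(\zeta)$ be the harmonic measure of $I$ in $\Omega$. The two-constants theorem (Ransford, 1995, Section 4.3) gives
$$V(\zeta)\le a|x_0|^2-\epsilon H(\zeta)+o(1),$$
uniformly in $\omega$, $x_0$ and $\zeta\in\Omega$. The function $H$ is positive and harmonic. Harnack's inequality in discs tangent to the real axis shows that $H(\zeta)\ge c\operatorname{Im}\zeta$ near the origin.

Every $z$ with $y\ne0$ can be written as $x_0+\zeta\omega$, with $\omega=y/|y|$, $x_0\perp\omega$ and $\operatorname{Im}\zeta=|y|$. By Lemma 6.5(c), there are constants $\kappa'\in(0,\kappa)$ and $D>0$ such that
$$\ell^{-1}\log|f(\sqrt\ell z)|\le\kappa'|y|+D|z|^2+o(1)$$
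in a fixed neighborhood of the origin. Points with $y=0$ are included by continuity. By (4.4), the same bound holds outside that neighborhood after enlarging $D$. Thus, uniformly on $\mathbb C^n$,
$$|f(z)|\le\exp\big(\kappa'\sqrt\ell\,|y|+D|z|^2+o(\ell)\big).\tag{6.5}$$

*Step 2: a compressible cutoff of $f$.* Let $F=\chi f$, where
$$\chi(z)=e^{-2Dz\cdot z}\sum_{j=0}^J\frac{(2Dz\cdot z)^j}{j!}.$$
For real $x$, $\chi(x)$ is the probability that a Poisson variable with mean $2D|x|^2$ is at most $J$. In particular $0\le\chi(x)\le1$. For complex $z$, the sum is at most $2^Je^{D|z|^2}$ in modulus. With (6.5), this gives
$$|F(z)|\le2^J\exp\big(\kappa'\sqrt\ell\,|y|+4D|y|^2+o(\ell)\big).$$
For $s<u$ with $B_s>8D$, (4.2) yields
$$N_s(F)^2\le4^J\exp\Big(\frac{\kappa'^2\ell}{B_s-8D}+o(\ell)\Big).$$
Since $sB_s\to u\kappa^2$ as $s\downarrow 0$ and $\kappa'<\kappa$, we can fix $s$ and $\epsilon'>0$ with $\kappa'^2/(B_s-8D)\le s/u-3\epsilon'$. Take $J=\lfloor\epsilon'\ell\rfloor$. By Lemma 6.1, $F$ is $\delta$-compressible for some $\delta>0$ and all small $\lambda$ in the subsequence.

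*Step 3: the cutoff does not worsen the fit.* Since $g-F=\chi(g-f)+(1-\chi)g$,
$$\|g-F\|_2\le\|g-f\|_2+\|g\|_\infty\|1-\chi\|_2.$$
Chernoff's bound gives $1-\chi(x)\le(1+b)^{-J}e^{2Db|x|^2}$ for $b>0$. With $b=a/(4D)$, Lemma 4.2(a) yields $\|1-\chi\|_2\le C(1+b)^{-J}$. After decreasing $\delta$, this contradicts Lemma 4.4. ∎

**Lemma 6.7.** *Every admissible sequence satisfies $\|f\|_q=e^{\theta_q\ell+o(\ell)}$ for $2<q\le\infty$.*

*Proof:* For $q=\infty$, use (4.4) and Lemma 6.6 with $\rho=\rho_1$. For finite $q$, put $s_q=2u\theta_q$, so that $A_{s_q}=4a/q$. If $s>s_q$, then $qA_s/2<2a$. Integrating (6.4) gives $\|f\|_q\le e^{s\ell/(2u)+o(\ell)}$. Letting $s\downarrow s_q$ proves the upper bound.

For the lower bound take $\rho=\rho_0\cosh(s_q/2)$. By Lemma 6.5(a), $U(\rho)=\theta_q+2a\rho^2/q$. Lemma 6.6 provides a point $x_*$ with $|x_*|\le\rho\sqrt\ell$ and $|f(x_*)|=e^{U(\rho)\ell+o(\ell)}$.

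By Lemma 6.4 and the continuity of $U$, we have $|f|\le e^{o(\ell)}|f(x_*)|$ on the complex unit ball about $x_*$. Cauchy's estimate then gives $|f|\ge|f(x_*)|/2$ on a real ball of radius $e^{-o(\ell)}$ about $x_*$. By Lemma 4.2(b), this ball has $\mu$-measure at least $e^{-2a\rho^2\ell-o(\ell)}$. Integrating $|f|^q$ over it proves the claim. ∎

**Lemma 6.8.** *Under the hypotheses of Theorem 3.3, every sequence $\lambda\to0$ is critical.*

*Proof:* Let $g=c_0$ on $\{\omega\cdot x<b_0\}$, where the unit vector $\omega$ is supported on the first $d$ coordinates. The measure $(g-c_0)\mu$ is nonzero, so its Fourier transform is nonzero at some $\xi_0$. Put $\xi=\xi_0+w\omega$ and
$$\varphi(w)=e^{-iwb_0}\int(g(x)-c_0)e^{i\xi\cdot x}\mu(dx).$$
This function is holomorphic in the upper half-plane, is bounded and continuous on its closure, and does not vanish identically. Consequently (Garnett, 1981, Chapter II),
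$$\int_{\mathbb R}\frac{|\log|\varphi(w)||}{1+w^2}\,dw<\infty.\tag{6.6}$$

Suppose that $f=g_\lambda$ satisfies $\|f\|_{\mathbb H}^2\le e^{(1-\delta)\ell}$ along a sequence $\lambda\to0$, with $\delta\in(0,1)$. Fix $\kappa\sqrt{1-\delta}<\kappa_1<\kappa_2<\kappa$. We show that $|\varphi(w)|\le Ce^{-c\ell}$ on $[\kappa_1\sqrt\ell,\kappa_2\sqrt\ell]$. For large $\ell$ this interval then contributes at least $c\sqrt\ell$ to (6.6), a contradiction. Write $g-c_0=(g-f)+(f-c_0)$.

For the first term, let $F(z)$ be $\cos(\xi\cdot z)$ or $\sin(\xi\cdot z)$. By (4.2), $N_s(F)^2\le e^{\kappa_2^2\ell/B_s+o(\ell)}$ for $s<u$. Since $\kappa_2<\kappa$, Lemma 6.1 applies for small fixed $s$. With the resulting $h$, (2.2) gives
$$\Big|\int(g-f)F\,d\mu\Big|\le\lambda\|f\|_{\mathbb H}\|h\|_{\mathbb H}+\|g\|_2\|F-h\|_2\le Ce^{-c\ell}.$$

For the second term, let $\Psi(z)=(f(z)-c_0)e^{i\xi\cdot z}$, which is bounded when $|y|$ is bounded. The vector $Y_t$ is the sum of $Z\omega$, with $Z\sim\mathcal N(0,\sigma^2)$, and an independent vector. Shifting the contour of integration for $Z$ gives, for $\eta>0$,
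$$\Big|\int\Psi\,d\mu\Big|\le e^{2a\eta^2}\int|\Psi(x+i\eta\omega)|\,\mu(dx).$$
Apply (6.4) with $(1-\delta)\ell$ in place of $\ell$, use $\int e^{a|x|^2}d\mu<\infty$, and take $\eta=w/(B_s+4a)$. This gives
$$\Big|\int\Psi\,d\mu\Big|\le\exp\Big(\frac\ell2\Big[\frac{(1-\delta)s}u-\frac{\kappa_1^2}{B_s+4a}\Big]+o(\ell)\Big).$$
By (4.1) and the choice of $\kappa_1$, the bracket is negative for small fixed $s$. ∎
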